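# Item Order, Adaptive Selection and the Error Probabilities of Sequential Likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential generalized likelihood ratio tests of mastery stop when a maximized log-likelihood ratio reaches a threshold $A$. We ask how likely a false crossing can be when all that is known of the items is that their response functions increase with ability. The answer depends on how the items are administered. For a fixed test form monitored from item $m$ to item $N$, the worst case is exactly $1-(1-e^{-A})^{N-m+1}$. If the form is shuffled, the worst case falls to $A\log(N/m)e^{-A}$ asymptotically. If items are chosen adaptively from a pool of size $M$, the threshold must grow like $\log M$ until it saturates at $N/e$, even without early stopping. All these extremes occur within the three-parameter logistic model. The main tool is a boundary crossing inequality for independent, non-identically distributed observations with monotone likelihood ratios. It needs no differentiability, moment condition or sufficient statistic.

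## 1. Introduction

A computerized mastery test (CMT) presents items one at a time until it can decide whether an examinee's ability $\theta$ is above or below a cut point. The probability of a correct answer to item $j$ is commonly described by the three-parameter logistic (3-PL) model

$$p_j(\theta)=c_j+\frac{1-c_j}{1+e^{-a_j(\theta-b_j)}}.\tag{1}$$

Bartroff, Finkelman and Lai (2008), hereafter BFL, proposed to stop such a test with the modified Haybittle–Peto rule of Lai and Shih (2004). Let $L_k(\theta)$ be the likelihood of the first $k$ responses. Each boundary of that rule involves, for a reference ability $\theta'$, the generalized likelihood ratio (GLR) statistic

$$G_k=\sup_{\theta\ge\theta'}\log\frac{L_k(\theta)}{L_k(\theta')}\tag{2}$$

or its mirror image. The thresholds therefore depend on the probability of a false crossing,

$$Q=\sup_{\theta\le\theta'}P_\theta\{G_k\ge A\text{ for some }m\le k\le N\},\qquad A>0,\quad 1\le m\le N.\tag{3}$$

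BFL evaluate this probability at $\theta=\theta'$, either by simulating from the item pool at hand or by a normal approximation. With $y=\sqrt{2A}$ and $\phi$ the standard normal density, the latter leads to Siegmund's (1985) formula

$$Q\approx\frac{\phi(y)}2\Big\{(y-1/y)\log\frac Nm+\frac4y\Big\}\sim\frac{\sqrt A}{2\sqrt\pi}\,\log\frac Nm\;e^{-A}.\tag{4}$$

Neither the items nor their order appear in (4). It rests on a central limit theorem, which BFL obtain for pools made up of a fixed number of classes of identical items. In an operational pool the items all differ, there is no one-dimensional sufficient statistic, and the likelihood can have several modes (Samejima, 1973). How large can $Q$ be for such a pool, and how does this depend on the way the items are administered?

Most earlier work on (3) concerns identically distributed observations. Woodroofe (1978) and Lalley (1983) found asymptotic formulas for a fixed exponential or smooth curved exponential family. Lorden (1973), Garivier (2013) and Shin, Ramdas and Rinaldo (2021) gave finite-sample bounds when the GLR statistic is a function of a sample mean. Chen (2010) and Grünwald and Koolen (2025) use monotone likelihood ratios, but require the joint likelihood ratio to be monotone in a single statistic, which fails for (1).

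The closest result is that of Ming, Ramdas, Shen, Wang and Waudby-Smith (2026). For independent nonnegative $Y_i$ with means at most one, they prove that

$$P\Big\{\sup_{0\le\theta\le1}\prod_{i=1}^N(1-\theta+\theta Y_i)\ge e^A\Big\}\le e^{-A}.\tag{5}$$

Their proof uses the demimartingales of Newman and Wright (1982). They also give a two-step example in which (5) fails under sequential dependence. Inequality (5) concerns a particular family at a single sample size.

Here we determine the worst case of (3) over all monotone items for preassigned, random and adaptive orders. Section 2 states the results and applies them to the modified Haybittle–Peto test. Section 3 gives numerical thresholds, and an example in which maximum information selection turns a nominal probability of .025 into more than .43. Section 4 concludes, and the proofs are in the Appendix.

## 2. Boundary Crossing Bounds and Their Applications to CMT

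### 2.1 Items in a Preassigned Order

Let $\theta$ range over an interval. Item $j$ yields a real response with density $f_{\theta,j}$, and responses to different items are independent. Call the item *monotone* if

- $f_{\theta,j}(x)$ is positive on a support not depending on $\theta$, and is continuous in $\theta$;
- $f_{\vartheta,j}(x)/f_{\theta,j}(x)$ is nondecreasing in $x$ whenever $\vartheta>\theta$.

A dichotomous item is monotone exactly when $p_j$ is continuous and nondecreasing with values in $(0,1)$. In this subsection the order is fixed in advance, and items are numbered as presented.

*Theorem 1.* For monotone items in a preassigned order,

$$Q\le1-(1-e^{-A})^{N-m+1}.\tag{6}$$

In particular $Q\le e^{-A}$ when $m=N$. For all $A$, $m$ and $N$, the right side of (6) is the supremum of $Q$ over 3-PL test forms.

With a single look, maximizing over $\theta$ thus costs nothing beyond Markov's inequality for one fixed alternative, however many modes the likelihood has. This contains (5) for means equal to one, since the densities $1-\theta+\theta y$, $0\le\theta<1$, with respect to the law of $Y_i$ are monotone. With repeated looks, the statistics $G_m,\dots,G_N$ can behave as if they were independent, although neighbors share all responses but one.

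The next theorem shows which feature of the order is responsible. For $0<s<1$, define

$$I_j(\theta)=\frac1s\Big(1-\int f_{\theta,j}^{1-s}f_{\theta',j}^{s}\Big),\qquad K_k(\theta)=\sum_{j=1}^kI_j(\theta).$$

The number $I_j(\theta)$ lies in $[0,1/s]$ and tends to the Kullback–Leibler information as $s\to0$. For $x\ge0$ let

$$D_k(x)=\sup\{I_{k+1}(\theta):\ \theta\ge\theta',\ K_k(\theta)\le x\}.$$

*Theorem 2.* For monotone items in a preassigned order, and for all $0<s<1$ and $\lambda>0$,

$$Q\le\frac{e^{\lambda s/(1-s)}}{1-e^{-\lambda}}\,(\lambda+\Lambda)\,e^{-A},\qquad\text{where}\quad\Lambda=\sum_{k=m}^{N-1}\int_0^\infty D_k(A+z/s)\,e^{-z}\,dz.\tag{7}$$

For large $A$, one can make the first factor close to 1 while keeping $1/s$ small relative to $A$. The ability at which $K_k(\theta)=A$ is the one that the first $k$ items can just distinguish from $\theta'$. It is an analog, for a test of length $k$, of the *implied alternative* used by BFL. So (7) charges each new item its information at the implied alternative of the items before it.

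For identical items the charge is about $A/k$. It is small when the new item discriminates only among higher abilities. It can stay bounded away from zero when the items become steadily easier.

### 2.2 Items in Random Order

Suppose now that the items of a form are presented in a uniformly random order, drawn independently of the responses. The probability in (3) then includes the randomness of the order.

*Theorem 3.* Let the items be monotone and presented in random order.

(i) For all $A\ge1$,

$$Q\le e\,\{1+A\log(N/m)\}\,e^{-A}.\tag{8}$$

(ii) As $A\to\infty$, uniformly in the items and in $m$ and $N$,

$$Q\le\Big\{1+O\big(\sqrt{(\log A)/A}\big)\Big\}\{A\log(N/m)+\log A\}\,e^{-A}.\tag{9}$$

(iii) If $A\to\infty$, $m/A\to\infty$ and $m/N\to\rho\in(0,1)$, then

$$\sup Q\sim A\log(1/\rho)\,e^{-A},\tag{10}$$

whether the supremum is over all monotone forms or over 3-PL forms only.

Shuffling therefore replaces the number of looks by $A\log(N/m)$, which does not grow with the test length when $m=\rho N$. The worst case (10) exceeds the normal approximation (4) by the factor $2\sqrt{\pi A}$.

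The proofs of (i) and (ii) use only exchangeability, so they also cover i.i.d. observations from any monotone family. For example, (8) is a sequential version of (5) for i.i.d. $Y_i$ of mean one.

Content balancing can be accommodated as well. We prove (9) whenever the consecutive blocks of $d$ items are exchangeable, where $d$ is fixed and divides $m$ and $N$. This holds if a cycle of content categories is repeated and the items are shuffled within categories.

### 2.3 Adaptively Selected Items

Let the pool consist of $M$ dichotomous monotone items, each usable at most once. Each item presented may now depend on the earlier responses and on external randomization. For $0<\alpha<1$, let $A^*$ be the infimum of the thresholds for which $Q\le\alpha$ for every such pool and every selection rule.

*Theorem 4.* (i) For every pool and every selection rule,

$$Q\le(1+\Delta)e^{-A},\qquad\text{where}\quad\Delta=\sum_{j=1}^M\Big\{\sup_\theta p_j(\theta)-p_j(\theta')\Big\}\le M.\tag{11}$$

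(ii) If $M\ge2N$, then for every $m\le N$,

$$\log\frac{N}{|\log(1-\alpha)|}\le A^*\le\log\frac{M+1}{\alpha}.\tag{12}$$

(iii) Fix $\alpha$, and let $N\to\infty$ with $M\ge2N$ and $m\le N$ arbitrary. Then $A^*$ has the exact order $\min(\log M,N)$. Moreover,

$$A^*\sim\log M\quad\text{if }\log M=o(N),\qquad A^*\sim N/e\quad\text{if }M\ge2^N.\tag{13}$$

Parts (ii) and (iii) remain true if only 3-PL pools are allowed.

The case $m=N$ isolates the effect of adaptivity. A fixed form scored once needs only the threshold $\log(1/\alpha)$. For an adaptive test scored once, no threshold depending on $\alpha$ alone is valid.

### 2.4 Application: Thresholds for the Modified Haybittle–Peto Test

BFL test mastery, $\theta\ge\theta_+$, with reference to an implied alternative $\theta_-^{(N)}<\theta_+$. Their test passes an examinee early only if (2), with $\theta'=\theta_-^{(N)}$, reaches a threshold $B$. It fails an examinee only if $\sup_{\theta\le\theta_+}\log\{L_k(\theta)/L_k(\theta_+)\}$ reaches $A$ at an interim look or $C$ at the last one.

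Reversing both the ability scale and the response scale preserves monotonicity and turns the second statistic into (2). Our upper bounds therefore apply to all three thresholds.

Given $0<\varepsilon<1$, choose $A$, $B$ and $C$ so that the applicable bounds equal $\varepsilon\alpha$, $\varepsilon\beta$ and $(1-\varepsilon)\alpha$, respectively, taking $m=N$ for $C$. Then, at every test length:

- an examinee with any ability $\theta\ge\theta_+$ is failed with probability at most $\alpha$;
- an examinee with any ability $\theta\le\theta_-^{(N)}$ is passed early with probability at most $\varepsilon\beta$.

No item classes, limiting selection frequencies or consistency of the ability estimate are needed. If $\log M=o(|\log\alpha|)$, then (11) gives $A\sim|\log\alpha|$ as $\alpha\to0$. To first order, this is the threshold required by a test of one known alternative.

## 3. Numerical Studies

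### 3.1 Size of the Thresholds

Table 1 lists thresholds for a crossing probability of .025, computed from the formulas above. The values $m=5$, $N=50$ and $M=1136$ are taken from BFL's study.

**Table 1.** Thresholds for a crossing probability of .025.

| Administration | Formula | $m=5,\ N=50$ | $m=50,\ N=500$ |
|---|---|---|---|
| Normal approximation (no guarantee) | (4) | 4.04 | 4.04 |
| Fixed form, last look only | $e^{-A}$ | 3.69 | 3.69 |
| Preassigned order | (6) | 7.51 | 9.79 |
| Random order | (8) | 7.61 | 7.61 |
| Adaptive, $M=1136$ | (11) with $\Delta=M$ | 10.73 | 10.73 |

Bound (6) also holds for a random order, by conditioning. At 50 items it is slightly better than (8), so the guaranteed gain from shuffling appears only in longer tests.

### 3.2 Maximum Information Selection

The bad orders can be produced by a standard selection rule. BFL present the unused item with the largest Fisher information at the maximum likelihood estimate, or at the cut point when the estimate does not exist. Take 50 items with $c_j=1/4$, $b_j=51-j$ and a common large discrimination $a$. Let $\theta'=0$ and let the cut point be 51.

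The rule then presents the items from hardest to easiest, whatever the responses. To see this, suppose that items $1,\dots,k$ have been presented. For $\theta\le b_k-1/2$, the contribution of item $i\le k$ to $(\log L_k)'(\theta)$ has absolute value between two positive constants times $ae^{a(\theta-b_i)}$. For large $a$ the $k$th contribution outweighs all the others together, so no stationary point lies in this range.

Information is therefore evaluated at some $\theta\ge b_{k+1}+1/2$. There the information of item $j>k$ lies between two positive constants times $a^2e^{-a(\theta-b_j)}$. For large $a$ it is greatest at $j=k+1$.

Now $3\log4>4.04$. By (d) in the Appendix, for large $a$ any three consecutive correct answers cross the threshold given by (4). As $a\to\infty$, the responses at $\theta'$ become independent with success probability $1/4$.

Let $q_n$ be the probability that $n$ such responses contain no run of three successes. Then

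$$q_0=q_1=q_2=1,\qquad q_3=63/64,\qquad q_n=q_{n-1}-(3/256)\,q_{n-4}\quad(n\ge4).$$

With $m=5$ and $N=50$, this gives $\liminf_{a\to\infty}Q\ge1-q_{48}=.432$, against the nominal .025. The example concerns the closed-form calibration of a single boundary. It does not affect the thresholds that BFL obtained by simulation for their own pool.

## 4. Conclusion

Monotonicity of the items is enough to control the errors of sequential GLR tests in finite samples. The size of the threshold is governed by the manner of administration, and Theorem 2 quantifies the effect of any given order.

The extremal pools have very high discriminations, and those for (10) also have guessing parameters tending to one. For a typical pool, simulation should therefore give smaller thresholds than Table 1. The bounds are most useful when pools or selection rules change, or when a guarantee is needed at every ability in the hypothesis. We have not determined the sharp constant for random orders when $A$ is proportional to $m$, or for adaptive selection when $\log M$ is a small multiple of $N$.

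## Appendix: Proofs of Theorems 1–4

The proofs have four ingredients. In (a)–(c) the order is preassigned, $\mathcal F_k$ is generated by the first $k$ responses, and $S_k(\theta)=\log\{L_k(\theta)/L_k(\theta')\}$.

**(a) Monotonicity.** For $\theta\ge\theta'$, $S_k(\theta)$ is nondecreasing in each response. Monotone likelihood ratios imply stochastic ordering. By independence, the probability of an increasing event is therefore nondecreasing in the true ability. In particular, the supremum in (3) is attained at $\theta'$. The same holds for a random order, by conditioning.

Each $I_j$ is continuous. Indeed, Hölder's inequality gives

$$s|I_j(\vartheta)-I_j(\theta)|\le\|f_{\vartheta,j}-f_{\theta,j}\|_1^{1-s},$$

and the right side tends to zero as $\vartheta\to\theta$, by Scheffé's lemma.

Each $I_j$ is also nondecreasing for $\theta\ge\theta'$. Drop $j$, let $\theta'\le\theta<\vartheta$, and put $v=(f_{\theta'}/f_\theta)^s$, which is nonincreasing in the response. By concavity of $x^{1-s}$,

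$$\int(f_\vartheta^{1-s}-f_\theta^{1-s})f_{\theta'}^s\le(1-s)(E_\vartheta v-E_\theta v)\le0.$$

**(b) Telescoping over abilities.** Fix a grid $\theta'=\vartheta_0<\vartheta_1<\dots<\vartheta_n$. Write $P_i$ and $E_i$ for probability and expectation at $\vartheta_i$. Let $T_0=\infty$ and

$$T_i=\min\Big\{k:\ m\le k\le N,\ \max_{1\le l\le i}S_k(\vartheta_l)\ge A\Big\},\qquad\min\emptyset=\infty.$$

Then $T_i\le T_{i-1}$, and $\{T_i\le k\}$ is an increasing event. For $m\le k\le N$ put $\mu_k(i)=P_i\{T_i\le k<T_{i-1}\}$. By (a),

$$\mu_k(i)=P_i\{T_{i-1}>k\}-P_i\{T_i>k\}\le P_{i-1}\{T_{i-1}>k\}-P_i\{T_i>k\}.$$

Summing gives

$$\sum_{l>i}\mu_k(l)\le P_i\{T_i>k\}\le1,\qquad0\le i\le n.\tag{A1}$$

For a single look, this is the argument behind the maximal inequality for demimartingales (Newman and Wright, 1982), with ability in the role of time. We also have, by Markov's inequality,

$$P_i\{T_i>k\}\le P_i\{S_k(\vartheta_i)<A\}\le e^{sA}\prod_{j=1}^k\{1-sI_j(\vartheta_i)\}\le e^{s\{A-K_k(\vartheta_i)\}}.\tag{A2}$$

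**(c) Change of measure.** The event $\{T_n\le N\}$ is the disjoint union of the events $\{T_i\le N<T_{i-1}\}$. Fix $i\ge1$ and let

$$h_k=P_0\{T_{i-1}>N\mid\mathcal F_k\}.$$

The event $\{T_i<T_{i-1}\}$ is determined at time $T_i$, and on it $S_{T_i}(\vartheta_i)\ge A$. Wald's likelihood ratio identity gives

$$P_0\{T_i\le N<T_{i-1}\}=E_0[h_{T_i};T_i<T_{i-1}]\le e^{-A}E_i[h_{T_i};T_i<T_{i-1}].\tag{A3}$$

Along increasing grids with dense union in the abilities above $\theta'$, the limit of $P_0\{T_n\le N\}$ is at least $P_{\theta'}\{\max_{m\le k\le N}G_k>A\}$. Applying the resulting bounds at $A'<A$ and letting $A'\uparrow A$ then bounds $Q$. For (7), this step uses the fact that $\Lambda$ is nondecreasing in $A$.

**(d) Steep items.** Take finitely many 3-PL items with a common guessing parameter $c$, distinct difficulties $b_j>\theta'$, and a common discrimination $a\to\infty$. Use a selection rule that does not depend on $a$ or $c$. At $\theta'$, the responses $u_1,u_2,\dots$ converge in law to independent Bernoulli($c$) variables. Write $\mathbb P$ for this limiting law, including any randomization of the order.

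Let $R_k$ be the largest $r$ such that the $r$ easiest of the first $k$ items were all answered correctly. If $R_k\ge1$, take $\theta$ just above the difficulties of those $R_k$ items. Each of them contributes a factor tending to $1/c$ to the likelihood ratio. Every other item contributes a factor tending to 1. Thus, for every response pattern,

$$\liminf_{a\to\infty}G_k\ge R_k\log(1/c).$$

It follows that

$$\sup Q\ge\mathbb P\Big\{\max_{m\le k\le N}R_k\ge r\Big\}\qquad\text{whenever }r\log(1/c)\ge A.\tag{A4}$$

In the case of equality, decrease $c$ slightly and use continuity of the right side in $c$.

The same lower bounds hold for the mirror statistic of Section 2.4. For this, use logistic items without guessing that have $p_j(\theta_+)=1-c$ and $a_j=\kappa^{-2j}$, and let $\kappa\to\infty$. At $\theta=\theta_+-\kappa^{2i+1}$, the probability of a wrong answer tends to 1 for $j\le i$ and to $c$ for $j>i$.

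*Proof of Theorem 1.* If $m=N$, the last expectation in (A3) is at most $\mu_N(i)$. Summing over $i$ and using (A1) gives, for each $k$,

$$P_{\theta'}\{G_k\ge A\}\le e^{-A}.\tag{A5}$$

The events $\{G_k<A\}$ are decreasing. Decreasing events of independent variables are positively correlated (Harris, 1960). Their intersection over $m\le k\le N$ therefore has probability at least $(1-e^{-A})^{N-m+1}$, which proves (6).

For sharpness, present steep items with $c=e^{-A}$ from hardest to easiest. Then $R_k\ge1$ exactly when $u_k=1$, and (A4) with $r=1$ gives the right side of (6). ∎

*Proof of Theorem 2.* We must bound the last expectation in (A3). The difficulty is that $h_k$ describes the future under $\theta'$, whereas (A1) describes it under $\vartheta_i$. We compare the two one item at a time.

Fix $i$, put $t=s/(1-s)$, and define

$$w_k=1-(1-e^{-\lambda})h_k\in[e^{-\lambda},1],\qquad F_k=(w_k^{-t}-1)/t.$$

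Then $w_k$ is a $P_0$-martingale, $F_k=0$ on $\{T_{i-1}\le k\}$, and

$$(1-e^{-\lambda})h_k\le-\log w_k\le F_k\le\frac{e^{\lambda t}-1}{t}\le\lambda e^{\lambda t}.\tag{A6}$$

Condition on $\mathcal F_k$, and let $f_0$ and $f_i$ be the densities of response $k+1$ at $\theta'$ and $\vartheta_i$. Since $t(1-s)=s$, Hölder's inequality gives

$$1-sI_{k+1}(\vartheta_i)=\int(f_0w_{k+1})^s(f_iw_{k+1}^{-t})^{1-s}\le w_k^s\,\{E_i(w_{k+1}^{-t}\mid\mathcal F_k)\}^{1-s}.$$

Raise both sides to the power $1/(1-s)$ and apply Bernoulli's inequality. This gives $E_i(w_{k+1}^{-t}\mid\mathcal F_k)\ge w_k^{-t}\{1-tI_{k+1}(\vartheta_i)\}$, and hence

$$E_i(F_k-F_{k+1}\mid\mathcal F_k)\le e^{\lambda t}I_{k+1}(\vartheta_i).\tag{A7}$$

Because $F_k$ vanishes from time $T_{i-1}$ on,

$$F_{T_i}1\{T_i<T_{i-1}\}=F_N1\{T_i\le N<T_{i-1}\}+\sum_{k=m}^{N-1}(F_k-F_{k+1})1\{T_i\le k<T_{i-1}\}.$$

Take $E_i$ and use (A6) and (A7). Insert the result in (A3) and sum over $i$, using $\sum_i\mu_N(i)\le1$. We obtain

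$$P_0\{T_n\le N\}\le\frac{e^{\lambda t}e^{-A}}{1-e^{-\lambda}}\Big\{\lambda+\sum_{k=m}^{N-1}\sum_{i=1}^n\mu_k(i)I_{k+1}(\vartheta_i)\Big\}.\tag{A8}$$

It remains to bound the inner sum. Fix $k$. Let $\nu$ be the probability measure that puts mass $\mu_k(i)$ at $\vartheta_{i-1}$ for each $i$, and any remaining mass at $\theta'$.

Let $x\ge A$. If no grid point has $K_k>x$, then $\nu\{K_k>x\}=0$. Otherwise let $\vartheta_{i_0}$ be the first such point. By (A1) and (A2),

$$\nu\{K_k>x\}\le\sum_{i>i_0}\mu_k(i)\le e^{-s(x-A)}.$$

So under $\nu$, the variable $K_k$ is stochastically no larger than $A+Z/s$, where $Z$ is standard exponential. Also $I_{k+1}(\theta)\le D_k(K_k(\theta))$, and $D_k$ is nondecreasing. Therefore

$$\sum_i\mu_k(i)I_{k+1}(\vartheta_i)\le\eta+\int_0^\infty D_k(A+z/s)e^{-z}\,dz,$$

where $\eta=\max_{i,j}|I_j(\vartheta_i)-I_j(\vartheta_{i-1})|$. Each grid lies in a compact interval, on which the $I_j$ are uniformly continuous. The grids in (c) can thus be chosen with $\eta\to0$, and (7) follows from (A8). ∎

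*Proof of Theorem 3.* (i) We use a reverse submartingale, as Manole and Ramdas (2023) do for convex functionals of empirical distributions. Work under $\theta'$. The (item, response) pairs are exchangeable. Let $\mathcal G_k$ consist of the events invariant under permutations of the first $k$ pairs.

The conditional expectation $E(G_{k-1}\mid\mathcal G_k)$ is the average of the $k$ statistics obtained by leaving out one pair. An average of suprema is at least the supremum of the averages, so

$$E(G_k-G_{k-1}\mid\mathcal G_k)\le G_k/k.$$

All these variables are nonnegative and integrable, since (A5) holds conditionally on the order.

Let $\tau$ be the last $k\in[m,N]$ with $G_k\ge A$, and let $\tau=m$ if there is none. Then $\{\tau\ge k\}\in\mathcal G_k$ for $k>m$. Put $g(x)=(x-A+1)^+$. By convexity,

$$g(G_\tau)\le g(G_m)+\sum_{k=m+1}^N1\{\tau\ge k,\ G_k>A-1\}(G_k-G_{k-1}).$$

Since $g(G_\tau)\ge1$ when a crossing occurs,

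$$Q\le Eg(G_m)+\sum_{k=m+1}^Nk^{-1}E[G_k;G_k>A-1].$$

By (A5), $Eg(G_m)\le e^{1-A}$ and $E[G_k;G_k>A-1]\le Ae^{1-A}$. This proves (8).

(ii) Suppose that the blocks of $d$ items are exchangeable; a uniformly random order is the case $d=1$. We apply Theorem 2 conditionally on the order and then bound $E\Lambda$.

For the $l$th block and $x\ge0$, let

$$\Theta_l=\{\theta\ge\theta':K_{ld}(\theta)\le x+d/s\}.$$

Since every $I_j\le1/s$, each position $k$ in that block satisfies $D_{k-1}(x)\le\sup_{\Theta_l}I_k$. The functions $I_k$ are all nondecreasing, so

$$\sum_{k\le ld}\sup_{\Theta_l}I_k=\sup_{\Theta_l}K_{ld}\le x+d/s.$$

The set $\Theta_l$ is unchanged when the first $l$ blocks are permuted. By exchangeability, the expected sum of $D_{k-1}(x)$ over block $l$ is at most $(x+d/s)/l$. Sum over $m/d<l\le N/d$, put $x=A+z/s$, and integrate. This gives

$$E\Lambda\le\{A+(d+1)/s\}\log(N/m).$$

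Taking $\lambda=\log A$ and $s=(A\log A)^{-1/2}$ in (7) proves (9).

(iii) The upper bound follows from (ii). For the lower bound, take $N$ steep items with

$$r=\min(m,\lfloor A^2\rfloor),\qquad c=e^{-A/r}.$$

Then $r(1-c)\sim A$. Let $V_k$ be the rank of the $k$th item among the first $k$, with rank 1 the easiest. Under $\mathbb P$, the $V_k$ are independent, uniform on $\{1,\dots,k\}$, and independent of the responses.

Fix $0<\delta<1$. Let $\Omega_k=\{R_k\ge r\}$, and for $m\le k<N$ let

$$\Omega_k'=\Omega_k\cap\{V_{k+1}\le(1-\delta)r,\ u_{k+1}=0\}.$$

Then

$$\mathbb P(\Omega_k')=e^{-A}(1-c)\frac{\lfloor(1-\delta)r\rfloor}{k+1}.$$

On $\Omega_k'$ the event $\Omega_{k+1}$ fails. Suppose that $l>k+1$ is the first later time at which $\Omega_l$ holds. The set of the $r$ easiest items must change at time $l$, so $V_l\le r$. All of these $r$ items must be easier than item $k+1$. Hence at least $\delta r$ of them were presented after time $k+1$, and all of those were answered correctly.

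Given the order and the first $k+1$ responses, this has probability at most $c^{\delta r}=e^{-\delta A}$. Since $V_l$ is independent of $\Omega_k'$,

$$\mathbb P\Big(\bigcup_{k<l\le N}\Omega_l\ \Big|\ \Omega_k'\Big)\le e^{-\delta A}\sum_{l=m+1}^N\frac rl\le e^{-\delta A}A^2\log(N/m)\to0$$

uniformly in $k$. The events $\Omega_k'\setminus\bigcup_{l>k}\Omega_l$ are disjoint. Adding their probabilities and using (A4) gives

$$\sup Q\ge(1-\delta-o(1))\,A\log(1/\rho)\,e^{-A}.$$

Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 4.* (i) We use Shtarkov's (1987) sum of maximized likelihoods, applied to the whole pool. Generate a response $x_j$ to every item in advance, and let

$$W=\sup_{\theta\ge\theta'}\prod_{j=1}^M\frac{f_{\theta,j}(x_j)}{f_{\theta',j}(x_j)}.$$

Let $W_k$ be the result of integrating out, under $\theta'$, the responses to the items not presented by time $k$. Each factor integrates to one, so $W_k\ge e^{G_k}$.

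The variable $W_{k+1}$ is nondecreasing in response $k+1$ and averages to $W_k$ under $\theta'$. Thus $W_k$ is a nonnegative supermartingale under every $\theta\le\theta'$. The maximal inequality gives $Q\le W_0e^{-A}$, where $W_0=\sum_x\sup_{\theta\ge\theta'}P_\theta(x)$ and $x$ ranges over $\{0,1\}^M$.

For any grid as in (b),

$$\sum_x\max_iP_i(x)\le1+\sum_i\sum_x\{P_i(x)-P_{i-1}(x)\}^+\le1+\sum_i\sum_j\{p_j(\vartheta_i)-p_j(\vartheta_{i-1})\}\le1+\Delta.$$

The second inequality holds because the total variation distance between product laws is at most the sum of the distances between their factors. Refining the grid proves (11).

(ii) The upper bound follows from (i). For the lower bound, take $N$ steep items with $c=e^{-A}$, together with $N$ steep *fillers* harder than all of them. Present the first group from hardest to easiest, and switch to fillers after the first correct answer.

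Then $R_N\ge1$ with probability $1-(1-e^{-A})^N$. By (A4), a valid threshold must satisfy

$$e^{-A}\le1-(1-\alpha)^{1/N}\le|\log(1-\alpha)|/N.$$

(iii) We first prove a second upper bound. Let $j_i$ be the $i$th item presented, and put $Y_i=u_i\log\{1/p_{j_i}(\theta')\}$. Then $G_k\le\sum_{i\le N}Y_i$ for all $k\le N$.

Under $\theta\le\theta'$, the conditional mean of $Y_i$ is at most $\max_p p\log(1/p)=1/e$. Its conditional second moment is at most $\max_p p\log^2p=4/e^2$. Chebyshev's inequality for the associated martingale gives $A^*\le N/e+O(\sqrt N)$.

For the lower bound we use bisection, the device by which threshold functions are made to fit arbitrary responses in online learning (Littlestone, 1988). Fix $0<c<1/2$ and $0<\delta<1$. Let $H(c)=-c\log c-(1-c)\log(1-c)$, and put

$$n=\min\Big\{N,\Big\lfloor\frac{(1-\delta)\log M}{H(c)}\Big\rfloor\Big\},\qquad r=\lfloor(1-\delta)cn\rfloor.$$

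Assign one steep item to each binary string $v_1\dots v_l$ with $0\le l<n$ and fewer than $r$ ones. Give it the difficulty $\theta'+0.v_1\dots v_l1$, the fraction being written in base two. For large $N$, the number of these items is at most

$$n\sum_{i\le r}\binom ni\le ne^{nH(c)}\le nM^{1-\delta}\le M/2.$$

This leaves room for $N$ harder fillers.

At each stage, present the item assigned to the string of responses so far. Once $r$ correct answers have been given or $n$ items used, finish with fillers. During the search, every item following a correct answer is harder than the item just answered, and every item following a wrong answer is easier. So all correctly answered search items are easier than all incorrectly answered ones. Consequently

$$\mathbb P\{R_N\ge r\}\ge P\{\mathrm{Binomial}(n,c)\ge r\}\to1,$$

and (A4) gives

$$A^*\ge(1-\delta-o(1))\,n\,c\log(1/c).\tag{A9}$$

Together with the two upper bounds, this shows that $A^*$ has the order $\min(\log M,N)$.

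If $\log M=o(N)$, then (A9) gives

$$\liminf\frac{A^*}{\log M}\ge(1-\delta)^2\,\frac{c\log(1/c)}{H(c)},$$

and the right side tends to 1 as $c,\delta\to0$.

If $M\ge2^N$, take $c=1/e$. Since $H(1/e)<\log2$, we have $n=N$ for all small $\delta$. Then (A9) gives $\liminf A^*/N\ge1/e$. This proves (13). ∎
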